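# Stability of strong unimodality and gaps in the range of optimal decisions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Global robustness; Class of utility functions; Nondominated decisions; Log-concavity; Strong unimodality; Excess mass

**Abstract.** A real decision $d$ has consequence $d-Y$, and the utility belongs to a convex class of continuous functions with values in $[0,1]$, unimodal about $0$. A decision lying between two Bayes actions may be suboptimal for every utility in the class. We show that its smallest regret, in the worst case over classes and compact decision intervals, lies between $\delta/4$ and $4\delta$, where $\delta$ is the Kolmogorov distance from the law of $Y$ to the log-concave laws. The same order holds for nondominated decisions. The main step is a linear stability version of Ibragimov's theorem on strong unimodality, valid for every distribution on the line.

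## 1. Introduction

Preferences are rarely known well enough to single out one utility function. Global robustness therefore works with a class $\mathcal U$ of utilities and reports the lowest and the largest Bayes actions, $d^-$ and $d^+$. Abraham [1] studied this range when the consequence of a decision $d$ is $d-Y$ and the class has constraints both on values and on shape.

**Example 1** (from [1]). The decision is the height of a dam, and $Y$ is the next peak water level, with predictive distribution $\mu$. The utility of $r=d-Y$ increases for $r<0$, decreases for $r>0$, and is known within bounds at six points.

Two readings of such an analysis are natural. The first is that all of $[d^-,d^+]$ consists of defensible decisions. The second is that the nondominated decisions, which require only pairwise comparisons, can stand in for the Bayes actions. Both are well understood for concave utilities; see [2] and the discussion in [1]. A unimodal utility, however, may have an expected utility with several peaks, and then both readings can fail.

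The classical result on this point is Ibragimov's theorem [3]: convolution with $\mu$ preserves unimodality if and only if $\mu$ is log-concave. But predictive distributions are mixtures, and are often known only through simulation. Student, lognormal and nondegenerate empirical distributions are not log-concave, and the theorem does not say how serious the failure is.

We determine its size for every $\mu$. Let $\delta(\mu)$ be the Kolmogorov distance from $\mu$ to the log-concave laws. Let $\Delta(\mu)$ be the depth of the deepest valley in the expected utility, over unimodal utilities with values in $[0,1]$. We prove that

$$\tfrac14\,\delta(\mu)\le \Delta(\mu)\le 4\,\delta(\mu).$$

No density, moment or support condition is needed. It follows that both readings above are correct up to a regret of order $\delta(\mu)$, and that this order is attained for every $\mu$ by a suitable class.

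The upper bound follows at once from [3]. The lower bound is the new part, and we know of no earlier quantitative form of Ibragimov's characterization. It requires building one log-concave law close to $\mu$, although the log-concave laws do not form a convex set. The likelihood projection of [4,5] does not serve, since its Kolmogorov error can exceed the best possible error by an arbitrary factor (see [4] and Section 2 of [6]). We use a different projection, which we analyse with perturbations like those in [4,5]. This shows that $\delta(\mu)$ is equivalent to an excess mass with respect to exponential densities. The model for that step is the relation between the dip [7] and the excess mass [8] in the study of unimodality.

Section 2 introduces the classes and the regret. Section 3 contains the stability theorem, and Section 4 applies it to the range of optimal decisions. Proofs, apart from that of Proposition 5, are in Section 5. We close with a short discussion.

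## 2. Classes of utility functions and regret

Let $\mathcal S$ be the set of continuous functions $u:\mathbb R\to[0,1]$ that are nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. For a probability measure $\mu$ on $\mathbb R$, set

$$u^\mu(d)=\int u(d-y)\,\mu(dy).$$

This function is continuous. Assessment by comparisons of lotteries leads to classes of the form

$$\{u\in\mathcal S:\ a_k\le u(r_k)\le b_k,\ k=1,\dots,K\}.$$

We call a nonempty class of this form a *table*. Whenever we discuss decisions, we assume the following.

**(H)** The decision set $\mathcal D$ is a compact interval, and $\mathcal U$ is a nonempty convex subset of $\mathcal S$.

The regret of $d\in\mathcal D$ for $u$, and its smallest regret over the class, are

$$\rho_u(d)=\max_{t\in\mathcal D}u^\mu(t)-u^\mu(d),\qquad \rho_{\mathcal U}(d)=\inf_{u\in\mathcal U}\rho_u(d).$$

A decision is a *Bayes action* if $\rho_u(d)=0$ for some $u\in\mathcal U$. The infimum and supremum of the Bayes actions are $d^-$ and $d^+$. A decision $d$ is *dominated* if some $t\in\mathcal D$ satisfies $u^\mu(t)\ge u^\mu(d)$ for all $u\in\mathcal U$, with strict inequality for at least one $u$.

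Let $\mathcal L$ consist of the point masses and the laws with a log-concave density. Throughout, $F$ and $G$ are the distribution functions of $\mu$ and $\nu$, and $\|\cdot\|$ is the supremum norm. Define

$$\delta(\mu)=\inf_{\nu\in\mathcal L}\|F-G\|,\qquad 
\Delta(\mu)=\sup_{u\in\mathcal S}\ \sup_{s\le d\le t}\Big[\min\{u^\mu(s),u^\mu(t)\}-u^\mu(d)\Big].$$

Here $s,d,t$ range over $\mathbb R$. We call the expression in brackets the *depth of the valley* $(s,d,t)$.

## 3. The stability theorem

**Theorem 2.** *For every probability measure $\mu$ on $\mathbb R$,*

$$\tfrac14\,\delta(\mu)\le\Delta(\mu)\le4\,\delta(\mu).$$

The constant $4$ is attained. For the density $1+\cos 6\pi x$ on $[0,1]$, comparison with the uniform law gives $\delta\le a=1/(6\pi)$. The indicator of $[-1/6,0]$, which is a pointwise limit of members of $\mathcal S$, has expected utility $1/6-2a\sin 6\pi d$ on $[0,5/6]$. Hence $\Delta\ge4a$.

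The lower bound passes through a four-point obstruction to log-concavity. An *exponential measure* is a measure $\xi$ on $\mathbb R$ with density $Ae^{\lambda x}$, where $A>0$ and $\lambda\in\mathbb R$. An atomless $\mu$ has a *wave of height* $\varepsilon>0$ if there are an exponential measure $\xi$ and points $x_1<x_2<x_3<x_4$ such that

$$(\mu-\xi)[x_1,x_2]\ge\varepsilon,\qquad(\xi-\mu)[x_2,x_3]\ge\varepsilon,\qquad(\mu-\xi)[x_3,x_4]\ge\varepsilon.\tag{3.1}$$

Let $E(\mu)$ be the supremum of the heights of waves, with $E(\mu)=0$ if there are none.

**Proposition 3.** *If $\mu$ is atomless, then $\delta(\mu)\le E(\mu)\le2\delta(\mu)$.*

**Corollary 4.** *Let $\mu$ be atomless. Suppose that for any four points there is $\nu\in\mathcal L$ with $|F-G|\le\eta$ at those points. Then $\delta(\mu)\le2\eta$.*

The next result turns a wave into a valley. Its constant does not depend on $\lambda$ or on the lengths of the intervals.

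**Proposition 5.** *If an atomless $\mu$ has a wave of height $\varepsilon$, there is a step function $u:\mathbb R\to[0,1]$, with one upward jump followed by one downward jump, such that $u^\mu$ has a valley of depth at least $\varepsilon/4$.*

**Proof.** By reflection we may assume $\lambda\le0$.

We first normalize the wave. Decreasing $A$ preserves the two outer inequalities in (3.1). The maximum of $\xi-\mu$ over closed subintervals of $[x_2,x_3]$ is continuous in $A$ and tends to $0$ with $A$. We may therefore assume that it equals $\varepsilon$. Let $[x_2',x_3']$ attain it.

Put $f=F-\Xi$, where $\Xi$ is the primitive of $Ae^{\lambda x}$ for which $f(x_3')=0$. Then $f(x_2')=\varepsilon$. By maximality, $f\le\varepsilon$ on $[x_2,x_3']$ and $f\ge0$ on $[x_2',x_3]$. Thus (3.1) gives $f(x_1)\le0$ and $f(x_4)\ge\varepsilon$. Let $x_1'$ be the last zero of $f$ before $x_2'$, and let $x_4'$ be the first point after $x_3'$ where $f=\varepsilon$. Dropping the primes, we have

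$$f(x_1)=f(x_3)=0,\quad f(x_2)=f(x_4)=\varepsilon,\quad f\ge0\text{ on }[x_1,x_3],\quad f\le\varepsilon\text{ on }[x_2,x_4].\tag{3.2}$$

Take $d\in[x_2,x_3)$, and put $w=x_3-d$ and $\theta=e^{\lambda w}$. Take $\tau\ge0$ with $\beta=\theta+\tau\le1$. Let $u$ equal $0$ on $(-\infty,-w)$, $1$ on $[-w,0]$ and $1-\beta$ on $(0,\infty)$. Since $\Xi(x+w)-\theta\,\Xi(x)$ does not depend on $x$,

$$u^\mu(x)=F(x+w)-\beta F(x)=\text{const}-\tau\,\Xi(x)+f(x+w)-\beta f(x).$$

Set $s=x_1$ and $t=x_4-w$, so that $s<d<t$. By (3.2),

$$u^\mu(s)-u^\mu(d)\ge\tau\,\xi[x_1,d]+\beta f(d),\tag{3.3}$$

$$u^\mu(t)-u^\mu(d)\ge\varepsilon-\tau\,\xi[d,t]-\beta\,(\varepsilon-f(d)).\tag{3.4}$$

If $\lambda=0$, the choice $d=x_2$, $\tau=0$ makes both right-hand sides equal to $\varepsilon$. If $\lambda<0$, put

$$H=\xi[x_2,\infty),\qquad\theta_0=e^{\lambda(x_3-x_2)},\qquad\kappa=\varepsilon/H.$$

*Case $\theta_0+3\kappa/4\ge1/4$.* Choose $d=x_2$ and $\tau=(1/4-\theta_0)_+\le3\kappa/4$. Then $\beta\in[1/4,1]$ and $f(d)=\varepsilon$. The right-hand side of (3.3) is at least $\varepsilon/4$. That of (3.4) is at least $\varepsilon-\tau H\ge\varepsilon/4$.

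*Case $\theta_0+3\kappa/4<1/4$.* Choose $d$ with $\xi[d,\infty)=H/2$, and choose $\tau=\kappa/2$. Then $x_2<d<x_3$, $\theta=2\theta_0$ and $\beta<1/2$. The right-hand side of (3.3) is at least $\tau H/2=\varepsilon/4$. That of (3.4) is at least $\varepsilon-\varepsilon/4-\varepsilon/2=\varepsilon/4$. □

## 4. The range of optimal decisions

**Theorem 6.** *Let $\mu$ be any probability measure on $\mathbb R$.*

*(i) Assume (H). If $d^-<d<d^+$, then some $u\in\mathcal U$ satisfies*

$$\rho_u(d)\le\Delta(\mu)\le4\delta(\mu).$$

*If $d$ is nondominated, then*

$$\rho_{\mathcal U}(d)\le2\Delta(\mu)\le8\delta(\mu).$$

*(ii) Let $0<c<\Delta(\mu)$; every $c\in(0,\delta(\mu)/4)$ qualifies. Let $\mathcal D$ be a compact interval that either has $\mu(\mathcal D)=1$ or is large enough, given $\mu$ and $c$. Then:*

*(a) there are a table $\mathcal U$ and a decision $d\in(d^-,d^+)$ with $\rho_{\mathcal U}(d)>c$;*

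*(b) there are a line segment $\mathcal U\subset\mathcal S$ and a nondominated decision $d$ with $\rho_{\mathcal U}(d)>c/2$.*

Thus the worst value of $\rho_{\mathcal U}$ inside the range, over all tables and decision intervals, is exactly $\Delta(\mu)$. The case where it vanishes gives a characterization.

**Corollary 7.** *The following are equivalent:*

1. *$\mu\in\mathcal L$.*
2. *For every compact interval $\mathcal D$ and every table, the Bayes actions form an interval.*
3. *Whenever (H) holds, every nondominated decision has $\rho_{\mathcal U}(d)=0$.*

One might hope to do better by reporting an interval other than $[d^-,d^+]$. Call an interval $T\subset\mathcal D$ an *$\eta$-summary* if $\rho_{\mathcal U}\le\eta$ on $T$ and, for every $u\in\mathcal U$, some $d\in T$ has $\rho_u(d)\le\eta$. The next result shows that $\delta(\mu)$ is also the best order of accuracy that any interval can guarantee.

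**Proposition 8.** *Under (H), for every $\nu\in\mathcal L$, the Bayes actions computed with $\nu$ form a $4\|F-G\|$-summary for $\mu$. The class constructed in Theorem 6(ii)(b) has no $c/2$-summary.*

**Example 1 (Cont.).** In [1], $\mathcal D=[0,1]$, $\mu$ is the Beta(5,7) law, and the table is as follows.

| $r_k$ | $-1$ | $-0.5$ | $-0.25$ | $0$ | $0.5$ | $1$ |
|---|---|---|---|---|---|---|
| $a_k$ | 0 | 0.1 | 0.6 | 1 | 0.6 | 0.4 |
| $b_k$ | 0 | 0.3 | 0.9 | 1 | 0.8 | 0.6 |

The density $\varphi$ is log-concave, so the range has no gaps. Moreover, a nonzero derivative $(u^\mu)'(d)=\int\varphi(d-r)\,du(r)$ tells on which side of $d$ all Bayes actions of $u$ lie.

Fix $d\in(0,1)$. A utility in the table may rise by $0.4$ just before $0$, fall by $0.2$ just after $0$, and then stay constant until near $1$. This makes the derivative at $d$ positive, so $d^+=1$.

For $d\le0.2$, put $m=\min\{\varphi(d+0.25),\varphi(d+0.5)\}$. Minimizing between consecutive points $r_k$ shows that the infimum of the derivative over the table is $\min\{0.3m,\ 0.6m-0.3\varphi(d)\}$. Hence $d^-$ solves $\varphi(d)=2\varphi(d+0.5)$, which gives $d^-\approx0.193$. For comparison, annealing over discretized utilities gave $[0.2408,0.6624]$ in [1].

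Suppose instead that $\mu_n$ is a Student law with $n$ degrees of freedom, as in a normal model with unknown variance. Then $\Delta(\mu_n)>0$ for every $n$, but

$$\Delta(\mu_n)=2^{-n/2+O(\sqrt n)}.$$

To see this, note that the standard density satisfies $(\log\varphi)''(x)=(n+1)(x^2-n)/(n+x^2)^2$. Conditioning on $[-\sqrt n,\sqrt n]$ gives a log-concave law, so $\delta(\mu_n)=O(\sqrt n\,2^{-n/2})$. Conversely, take $x_i=\sqrt n+i$ and let the density of $\xi$ agree with $\varphi$ at $x_2$ and $x_3$. On $[x_1,x_4]$, $(\log\varphi)''$ is positive and of order $n^{-1/2}$, while $\varphi=2^{-n/2+O(\sqrt n)}$. This gives a wave of height $2^{-n/2+O(\sqrt n)}$, and Proposition 3 and Theorem 2 apply. Gaps can therefore occur at every sample size, but they are exponentially shallow.

## 5. Auxiliary results and proofs

### 5.1. Auxiliary results

We use the following standard facts; see [3,9].

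- The set $\mathcal L$ is weakly closed.
- If $\nu\in\mathcal L$, then $G$ and $1-G$ are log-concave functions, and $\nu$ has an exponential moment.
- The convolution of $\nu\in\mathcal L$ with a unimodal distribution is unimodal.

Applying the last fact to $u1_{[-n,n]}$ and letting $n\to\infty$ gives $\Delta(\nu)=0$ for $\nu\in\mathcal L$.

**Lemma 9.** *For $u\in\mathcal S$ and any probability measures $\mu,\nu$, we have $\|u^\mu-u^\nu\|\le2\|F-G\|$.*

**Proof.** Write $u^\mu(d)=\int_0^1\mu\{y:u(d-y)>z\}\,dz$. The sets involved are intervals, and the masses given to an interval by $\mu$ and $\nu$ differ by at most $2\|F-G\|$. □

**Lemma 10.** *Let $a>0$ and $0<\gamma<1/2$. Every sequence in $\mathcal L$ with $G_n(-a)\le\gamma$ and $G_n(a)\ge1-\gamma$ has a subsequence converging weakly to a member of $\mathcal L$.*

**Proof.** By log-concavity, both $G_n(-a-2ak)$ and $1-G_n(a+2ak)$ are at most $(\gamma/(1-\gamma))^k$ for $k\ge1$. So the sequence is tight, and $\mathcal L$ is closed. □

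**Lemma 11.** *Let $d\in\mathcal D$. Consider a path in $\mathcal S$, continuous for the supremum norm, whose first element has a Bayes action $\le d$ and whose last element has a Bayes action $\ge d$. Then some $u$ on the path has Bayes actions $s\le d\le t$. In particular, $\rho_u(d)\le\Delta(\mu)$.*

**Proof.** Subtract the maximum of $u^\mu$ on $\mathcal D\cap[d,\infty)$ from its maximum on $\mathcal D\cap(-\infty,d]$. This difference is continuous along the path. It starts nonnegative and ends nonpositive, so it vanishes somewhere. □

### 5.2. Construction of a wave

**Proposition 12.** *If $\mu$ is atomless and $0<\varepsilon<\delta(\mu)$, then $\mu$ has a wave of height $\varepsilon$.*

**Proof.** The point mass at a median shows that $\delta(\mu)\le1/2$ for every $\mu$. Hence $\varepsilon<1/2$. Put

$$\Phi(z)=(|z|-\varepsilon)_+^2,\qquad J(\nu)=\int_{\mathbb R}\Phi\big(F(x)-G(x)\big)\,dx.$$

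The integrand is bounded and has compact support, so $J$ is finite.

*Step 1: $J$ has a minimizer on $\mathcal L$, and the minimizer has a density.*

Fix $\gamma\in(\varepsilon,1/2)$. If $G(-a)>\gamma$, integration over $[-a,-a/2]$ gives

$$J(\nu)\ge\tfrac a2\,\big(\gamma-F(-a/2)-\varepsilon\big)_+^2,$$

which tends to infinity with $a$. A similar bound holds if $G(a)<1-\gamma$. So Lemma 10 applies to a minimizing sequence, and Fatou's lemma gives a minimizer $\nu\in\mathcal L$.

Suppose that $\nu$ is the point mass at $x_0$, and put $p=F(x_0)$. Let $\nu_h$ be uniform on $[x_0-ph,\ x_0+(1-p)h]$. Since $F$ is continuous,

$$\lim_{h\downarrow0}\frac{J(\nu_h)-J(\nu)}h=\int_0^p[\Phi(z)-\Phi(p)]\,dz+\int_0^{1-p}[\Phi(z)-\Phi(1-p)]\,dz.$$

This is negative because $\max(p,1-p)>\varepsilon$, a contradiction. Thus $\nu$ has a density $g=\exp\psi$ on an open interval $I$, where $\psi$ is finite and concave, and $g=0$ outside $I$.

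*Step 2: first-order conditions.*

Put $e=F-G$ and $q=\Phi'(e)$. The function $q$ is continuous with compact support. It is positive exactly where $e>\varepsilon$ and negative exactly where $e<-\varepsilon$. Outside $I$, $|e|$ does not increase as one moves away from $I$. Since $\|e\|\ge\delta(\mu)>\varepsilon$, it follows that $q$ does not vanish identically on $I$. Define

$$N(y)=\int_y^\infty q(x)\,dx-C,$$

where $C$ is chosen so that $\int Ng=0$. Then $N$ is bounded and $N'=-q$.

Let $\tilde\nu\in\mathcal L$ have distribution function $\tilde G$, with $\|\tilde G-G\|<\varepsilon/2$. The integrands of $J(\tilde\nu)$ and $J(\nu)$ vanish outside the compact set $\{|e|\ge\varepsilon/2\}$. Also, $\Phi'$ is Lipschitz, and $\int q(\tilde G-G)=\int N\,d\tilde\nu$ by Fubini's theorem. Therefore

$$0\le J(\tilde\nu)-J(\nu)=-\int N\,d\tilde\nu+O\big(\|\tilde G-G\|^2\big).\tag{5.1}$$

Let $\chi$ be a Lipschitz function such that $\psi+\tau\chi$ is concave on $I$ for small $\tau>0$. Take $\tilde\nu$ with density proportional to $g\exp(\tau\chi)$. Because $\nu$ has an exponential moment, $\|\tilde G-G\|=O(\tau)$ and $\int N\,d\tilde\nu=\tau\int\chi Ng+O(\tau^2)$. Hence

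$$\int\chi Ng\le0.\tag{5.2}$$

The choices $\chi(y)=\pm y$ give $\int yN(y)g(y)\,dy=0$. We can therefore define

$$Q(x)=\int(x-y)_+N(y)g(y)\,dy=\int(y-x)_+N(y)g(y)\,dy.$$

On $I$ we have $Q''=Ng$. The two expressions show that $Q$ and $Q'$ tend to $0$ at both ends of $I$, whether finite or infinite. The choice $\chi(y)=-(x-y)_+$ in (5.2) gives $Q\ge0$.

Suppose that $Q>0$ on a compact subinterval of $I$. Let $m$ be the restriction to that subinterval of the nonnegative measure $-\psi''$. The function $\chi(y)=\int(x-y)_+\,m(dx)$ is Lipschitz, and $\psi+\tau\chi$ is concave for $0<\tau\le1$. Now (5.2) reads $\int Q\,dm\le0$, so $m=0$.

Thus $\psi$ is affine on each component of $\{x\in I:Q(x)>0\}$. We call these components *cells*. There is at least one cell, since otherwise $N$, and hence $q$, would vanish on $I$.

*Step 3: each cell contains a drop of $e$.*

Let $(a,b)$ be a cell. Both $Q$ and $Q'$ tend to $0$ at its ends, because an end lying inside $I$ is a minimum of $Q$. As $Q>0$ on the cell, $Q'$ takes a positive value and later a negative one. Since $Q''=Ng$, there are points $y_1<y_2<y_3$ in the cell with

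$$N(y_1)>0,\qquad N(y_2)<0,\qquad N(y_3)>0.$$

Since $N'=-q$, there are $x_2\in(y_1,y_2)$ and $x_3\in(y_2,y_3)$ with

$$e(x_2)>\varepsilon,\qquad e(x_3)<-\varepsilon.\tag{5.3}$$

Fix such points in each cell. The total variation of $e$ is at most $2$, so there are finitely many cells.

*Step 4: some cell has a rise on each side of its drop.*

Call a cell *left-good* if $e(x_2)-e(x_1)\ge\varepsilon$ for some real $x_1\in[a,x_2)$. Call it *right-good* if $e(x_4)-e(x_3)\ge\varepsilon$ for some real $x_4\in(x_3,b]$.

By (5.3), a cell is left-good if $a=-\infty$ or if $e(a)\le0$. It is also left-good if $N(a)\le0$. In that case $N'>0$ somewhere in $(a,y_1)$, and $e<-\varepsilon$ there. In the same way, a cell is right-good if $b=\infty$, $e(b)\ge0$ or $N(b)\le0$.

We claim that a cell is left-good whenever $a$ is not the right end of another cell. We may assume that $a$ is finite.

- If $a\in I$, then $Q$ vanishes on a left neighbourhood of $a$, because there are finitely many cells. So $N(a)=0$.
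- If $a$ is the left end of $I$, continue the affine function $\psi|_{(a,b)}$ to $(a-\tau,b)$ and renormalize the density. This gives $\tilde\nu\in\mathcal L$ with $\|\tilde G-G\|=O(\tau)$ and $\int N\,d\tilde\nu=\tau N(a)g(a+)+o(\tau)$, where $g(a+)>0$. By (5.1), $N(a)\le0$.

This proves the claim. Symmetrically, a cell is right-good whenever $b$ is not the left end of another cell. In particular, the last cell is right-good.

Take the leftmost right-good cell $(a,b)$. If $a$ is the right end of another cell, that cell is not right-good, so $e(a)<0$. Otherwise the claim applies. In both cases $(a,b)$ is left-good.

On this cell, $\nu$ coincides with an exponential measure $\xi$. The points $x_1,x_2,x_3,x_4$ then satisfy (3.1). □

### 5.3. Proofs

**Proof (Proposition 3 and Corollary 4).** Proposition 12 gives $\delta\le E$.

Consider a wave of height $\varepsilon$, and suppose that some $\nu\in\mathcal L$ satisfies $|F-G|<\varepsilon/2$ at its four points. Then $\nu-\xi$ is positive on $(x_1,x_2]$, negative on $(x_2,x_3]$ and positive on $(x_3,x_4]$. So $\nu$ is not a point mass. Its density $g$ exceeds $Ae^{\lambda x}$ somewhere in each outer interval, and is smaller somewhere in the middle one. This contradicts the concavity of $\log g(x)-\lambda x$.

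Thus the hypothesis of Corollary 4 implies $E\le2\eta$, and hence $\delta\le2\eta$. That hypothesis holds for every $\eta>\delta$, so $E\le2\delta$. □

**Proof (Theorem 2).** For $\nu\in\mathcal L$, Lemma 9 gives $\Delta(\mu)\le\Delta(\nu)+4\|F-G\|=4\|F-G\|$. This is the upper bound.

For the lower bound, let $k_h$ be the uniform density on $[-h,h]$. The measure $\mu_h=\mu*k_h$ is atomless. If $0<\varepsilon<\delta(\mu_h)$, Propositions 12 and 5 give a unimodal step function $u$ such that $u^{\mu_h}$ has a valley of depth at least $\varepsilon/4$.

The function $v=u*k_h$ is continuous and piecewise linear, with values in $[0,1]$. Its derivative $[u(r+h)-u(r-h)]/(2h)$ is first nonnegative and then nonpositive. So a translate of $v$ belongs to $\mathcal S$. Translation does not affect the depth of valleys, and $v^\mu=u^{\mu_h}$. Therefore

$$\delta(\mu_h)\le4\Delta(\mu)\qquad\text{for all }h>0.$$

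If $4\Delta(\mu)\ge1/2$, the conclusion follows from $\delta(\mu)\le1/2$. Otherwise choose $\nu_h\in\mathcal L$ with $\|F_h-G_h\|\le4\Delta(\mu)+h$, and fix $\gamma\in(4\Delta(\mu),1/2)$. For a large fixed $a$ and all small $h$, the hypotheses of Lemma 10 hold. Along a sequence $h\to0$, the laws $\nu_h$ converge weakly to some $\nu\in\mathcal L$, while $\mu_h$ converges weakly to $\mu$. Hence $|F-G|\le4\Delta(\mu)$ at common continuity points, and everywhere by right continuity. □

**Proof (Theorem 6).** Write $\Delta=\Delta(\mu)$. All comparisons with $\delta(\mu)$ come from Theorem 2.

(i) The first assertion is Lemma 11 applied to a segment in $\mathcal U$.

For the second, suppose that $\rho_{\mathcal U}(d)\ge2\Delta+\eta$ with $\eta>0$. For $u\in\mathcal U$, let $T_u$ be the convex hull of the compact set

$$\{t\in\mathcal D:\ u^\mu(t)-u^\mu(d)\ge\Delta+\eta\}.$$

This interval contains the Bayes actions of $u$. By the definition of $\Delta$, we have $u^\mu-u^\mu(d)\ge\eta$ throughout $T_u$.

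Suppose that $T_u$ and $T_v$ are disjoint, and take $z$ strictly between them. Every convex combination $w$ of $u$ and $v$ satisfies $w^\mu(z)-w^\mu(d)<\Delta+\eta$. By Lemma 11, one of them has $\rho_w(z)\le\Delta$. Then $\rho_w(d)<2\Delta+\eta$, a contradiction.

The compact intervals $T_u$ therefore meet pairwise, so they have a common point $t$. This decision improves on $d$ by at least $\eta$ for every $u\in\mathcal U$, and $d$ is dominated. (The argument is an approximate, one-dimensional form of Sion's minimax theorem [10].)

(ii) Choose $u\in\mathcal S$ and a valley $(s,d,t)$ of depth $c'>c$. By mixing $u$ with a small multiple of $\exp(-|r|)$, we may assume that $u$ is strictly monotone on each half-line.

We need $s,t\in\mathcal D$, which is the meaning of "large enough". If $\mu(\mathcal D)=1$, then $u^\mu$ is nondecreasing to the left of $\mathcal D$ and nonincreasing to its right. So $d$ is interior to $\mathcal D$, and moving $s,t$ to their nearest points in $\mathcal D$ does not reduce the depth.

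Put

$$L_-(r)=u(0)-u(\min(r,0)),\qquad L_+(r)=u(0)-u(\max(r,0)).$$

For $\alpha,\beta\in[0,1]$, the function $u_{\alpha,\beta}=1-\alpha L_--\beta L_+$ belongs to $\mathcal S$. Note that $L_-^\mu$ is nonincreasing and $L_+^\mu$ is nondecreasing.

If $\alpha\ge\beta$, then $u_{\alpha,\beta}$ equals $\alpha u+(\alpha-\beta)L_+$ up to a constant, so $t$ improves on $d$ by at least $\alpha c'$. If $\beta\ge\alpha$, then likewise $s$ improves on $d$ by at least $\beta c'$. Thus

$$\rho_{u_{\alpha,\beta}}(d)\ge\max(\alpha,\beta)\,c'.\tag{5.4}$$

(a) The function $u_{0,1}^\mu$ is nonincreasing and $u_{1,0}^\mu$ is nondecreasing. Apply Lemma 11 to the polygonal path $(0,1)\to(1,1)\to(1,0)$. Together with (5.4), it gives $v\in\mathcal S$ with $\rho_v(d)\ge c'$ and with Bayes actions strictly on both sides of $d$.

Let $\eta>0$. Choose $M>0$ with $\mu\{y:|z-y|>M\}\le\eta$ for all $z\in\mathcal D$. Choose points $r_k$ from $-M$ to $M$, including $0$, such that $v$ varies by at most $\eta$ between consecutive points. Let $\mathcal U$ be the table with bounds $v(r_k)\pm\eta$.

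Since $v\in\mathcal U$, we have $d^-<d<d^+$. By monotonicity between the points $r_k$, every $w\in\mathcal U$ is within $2\eta$ of $v$ on $[-M,M]$. Hence $|w^\mu-v^\mu|\le3\eta$ on $\mathcal D$. It follows that $\rho_{\mathcal U}(d)\ge c'-6\eta$, which exceeds $c$ for small $\eta$.

(b) Let $\mathcal U=\{u_{\alpha,1-\alpha}:0\le\alpha\le1\}$. By (5.4), $\rho_{\mathcal U}(d)\ge c'/2$.

The inequality $u^\mu(s)>u^\mu(d)$ forces $L_+^\mu(d)>0$, so $\mu(-\infty,d)>0$. As $L_+$ is strictly increasing on $[0,\infty)$, the utility $u_{0,1}$ strictly prefers $d$ to every larger decision. Similarly, $u_{1,0}$ strictly prefers $d$ to every smaller decision. Thus $d$ is nondominated. □

**Proof (Corollary 7).** Since $\mathcal L$ is weakly closed, $\delta(\mu)=0$ if and only if $\mu\in\mathcal L$. If $\delta(\mu)=0$, Theorem 6(i) gives statements 2 and 3. If $\delta(\mu)>0$, Theorem 6(ii) shows that both fail. □

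**Proof (Proposition 8).** The Bayes actions under $\nu$ form an interval by Theorem 6(i). By Lemma 9, a maximizer of $u^\nu$ has regret at most $4\|F-G\|$ for $u$ under $\mu$. This gives both properties of a summary.

Now take the class and the decision $d$ of Theorem 6(ii)(b). By (5.4) and monotonicity, every decision $\ge d$ has regret at least $c'$ for $u_{0,1}$. Every decision $\le d$ has regret at least $c'$ for $u_{1,0}$. A $c/2$-summary would thus contain points on both sides of $d$, and hence $d$ itself. This contradicts $\rho_{\mathcal U}(d)>c/2$. □

## 6. Discussion

For a real decision with consequence $d-Y$ and unimodal utilities, one feature of the predictive distribution governs the worst-case reliability of a global robustness analysis. Its Kolmogorov distance to the log-concave laws determines, up to universal constants, the regret inside the range, the regret of nondominated decisions, and the accuracy of the best interval summary. By Corollary 4, for atomless distributions this distance can be assessed within a factor of two by looking at four points at a time.

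The results have three limits. First, they measure gaps in units of utility, and a shallow gap may still be wide. Second, the lower bounds place no restriction on the slopes of the utilities, and the one for nondominated decisions uses a segment rather than a table. Third, although the order in Theorem 2 and the constant $4$ are optimal, we do not know the best constant in place of $1/4$.
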